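\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ah}{\hat A}
\newcommand{\Roc}{\mathcal{R}_{b,q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Partitioning the Ring of Cliques without Computing Its Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairbanks, Sanders and Bader showed that on a ring of $q$ cliques of size $b$, the power method with a Gaussian start has an error-free sweep cut after $O(1+\log_b q)$ iterations, with failure probability exponentially small in $q$.
Their proof rests on a full eigendecomposition and on asymptotic expansions of the eigenvalues.
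We give a one-page proof that needs neither.
Once the iteration is rescaled, the spread of the values inside each cluster is conserved, while the cluster means move apart geometrically.
The proof gives a smaller failure probability and applies however the cliques are linked at their corners.
We also give a short proof of their residual tolerance for general graphs, with a better constant.
\end{abstract}

\section{Introduction}

A sweep cut depends only on the order of the entries of a vector.
An iterative eigensolver can therefore produce a good partition long before it produces a good eigenvector.
Fairbanks, Sanders and Bader~\cite{FSB} made this precise in two steps.
They gave a residual tolerance that preserves good sweep cuts in any graph.
They then proved that on a model problem with a very small spectral gap, a few steps of the power method suffice.
The second result is the culmination of their paper, and our main purpose is to prove it simply.

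Section~\ref{sec:blends} treats the tolerance for general graphs.
Section~\ref{sec:roc} proves the power method theorem and can be read independently of Section~\ref{sec:blends}.
Statement numbers from~\cite{FSB} refer to the arXiv version.

We use the following notation.
A graph on $n$ vertices, none isolated, has adjacency matrix $A$, diagonal degree matrix $D$, and normalized adjacency matrix $\Ah=D^{-1/2}AD^{-1/2}$.
Its extreme degrees are $d_{\min}$ and $d_{\max}$.
The sweep cut of $y\in\R^n$ at $t$ is $S_y(t)=\{i\mid y_i>t\}$.
The conductance of a proper nonempty vertex set $S$ is $\phi(S)$, and $\phi(y)$ is the least conductance of a sweep cut of $y$.
Multiplying $y$ by a positive number does not change its family of sweep cuts.
We write $\ones_S$ for the indicator vector of $S$ and $\norm{\cdot}$ for the Euclidean norm.

\subsection{A Model Problem}

The ring of cliques~\cite{FB} consists of $q$ cliques of size $b$, with one vertex of each joined into a cycle.
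Its leading eigenvalues are tightly clustered, so the power method approaches a Fiedler vector very slowly.
Nevertheless, Theorem~12 of~\cite{FSB} states that from a standard Gaussian start there is a $k^*$ of order $\log_b q$ such that, for $k\ge k^*$, a sweep cut of the $k$th iterate makes no errors with probability at least $1-\zeta$, where
\begin{equation}\label{eq:zeta}
\zeta=\left(\frac{e^{7/8}}{8}\right)^{q/2}+\left(\frac2e\right)^{(n-q)/2}.
\end{equation}
Here the order $\log_b q$ means $O(1+\log_b q)$, since at least one step is needed.
Section~\ref{sec:def} recalls what counts as an error.

\subsection{Contributions}

The proof in~\cite{FSB} finds every eigenpair of $\Ah$ from its block circulant structure (Theorems~5 and~6 there) and expands the eigenvalues in $b$ (Corollary~1).
It then compares the rate of convergence to the leading invariant subspace with an error tolerance (Lemma~2 and Theorem~10).

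We do not show that the iterates approach any invariant subspace.
We instead bound the covariance of the cluster means from below.
By symmetry of $\Ah$ and Jensen's inequality, this only requires applying $\Ah$ once to the indicator of one cluster.
Lemmas~\ref{lem:sweep} and~\ref{lem:step} and Theorem~\ref{thm:power} form the whole argument.
They give an explicit $k^*$ for all $b\ge3$ and $q\ge2$, replace the first term of~\eqref{eq:zeta} by the smaller $2^{-q}$, and cover all $k\ge k^*$ simultaneously.

\subsection{Related Work}

We know of no earlier proof of the power method theorem other than that of~\cite{FSB}, and we keep three of its ingredients.
The first is that differences inside a cluster are eigenvectors, an instance of the locally supported eigenvectors of Henson and Sanders~\cite{HS}.
The second is to add up the widths of the clusters in order to find a free threshold.
The third is a $\chi^2$ tail bound for the starting vector.

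The inequality $u^TP^ku\ge(u^TPu)^k$, for positive semidefinite $P$ and unit $u$, is classical.
Oveis Gharan and Trevisan~\cite[Lemma~3.2]{OT} use it to bound the probability that a random walk stays inside a set.
We apply it to the covariance of a random iterate, and this is the step that replaces the eigendecomposition.

Boutsidis, Gittens and Kambadur~\cite{BGK} and Macgregor~\cite{Mac} analyze power iteration followed by $k$-means.
Becchetti et al.~\cite{BCNPT} recover communities by repeated averaging from a random start.
These analyses use a separation between the leading eigenvalues and the rest of the spectrum.
Section~\ref{sec:blends} is the standard $\sin\theta$ argument of Davis and Kahan~\cite{DK} combined with the pointwise argument of~\cite[Lemma~1]{FSB}.
The only change there is a rescaling.

\section{Blends of Eigenvectors}\label{sec:blends}

Fix $\psi>0$.
Following~\cite{FSB}, let $g_v$ be the supremum of $\min_i|v_i-t|$ over the thresholds $t$ for which $S_v(t)$ is a proper nonempty set of conductance at most $\psi$.
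Put $g_v=0$ if there is no such threshold.
The next statement contains Theorems~3 and~4 of~\cite{FSB}, and removes a factor $1/\sqrt2$ from the tolerance in the latter.

\begin{thm}\label{thm:blend}
Let $H$ be a real symmetric matrix, $x$ a unit vector, $\mu\in\R$, and $\epsilon=\norm{Hx-\mu x}$.
Let $\mathcal X$ be a nonzero proper subspace spanned by eigenvectors of $H$.
Suppose that the eigenvalues of $H$ on $\mathcal X^\perp$ are at distance at least $\delta>0$ from $\mu$.
\begin{itemize}
\item[(i)] Some unit vector $p\in\mathcal X$ has $\norm{x-p}\le\sqrt2\,\epsilon/\delta$.
\item[(ii)] Let $H=\Ah$, let $\kappa=\sqrt{d_{\min}/d_{\max}}$, and let $g$ be the infimum of $g_v$ over unit vectors $v\in D^{-1/2}\mathcal X$.
If $\epsilon<\kappa\delta g$, then $\phi(D^{-1/2}x)\le\psi$.
\end{itemize}
\end{thm}

\begin{proof}
Write $x=cp+sp'$ with unit vectors $p\in\mathcal X$ and $p'\in\mathcal X^\perp$, where $c,s\ge0$ and $c^2+s^2=1$.
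Both subspaces are invariant, so $\epsilon\ge s\norm{(H-\mu I)p'}\ge s\delta$.
Now (i) follows from $\norm{x-p}^2=2(1-c)\le2s^2$.

For (ii), note that $g\le1$, because an admissible threshold lies between two entries of a unit vector.
Thus $s<\kappa g\le1$ and $c>0$.
Set $\nu=\norm{D^{-1/2}p}\ge d_{\max}^{-1/2}$, $v=D^{-1/2}p/\nu$, and $y=cD^{-1/2}x/\nu$.
Since $\norm{cx-p}=s$, we have $\norm{y-v}_\infty\le s/\kappa<g_v$.
Hence $S_y(t)=S_v(t)$ for some $t$ with $\phi(S_v(t))\le\psi$.
Finally, $y$ is a positive multiple of $D^{-1/2}x$.
\end{proof}

\section{The Ring of Cliques}\label{sec:roc}

\subsection{Definition}\label{sec:def}

Let $b\ge3$, $q\ge2$, and $n=bq$.
The graph $\Roc$ has $q$ disjoint cliques of size $b$.
The $j$th clique consists of a \emph{corner} $c_j$ and a \emph{block} $B_j$ of $b-1$ \emph{internal} vertices.
The only other edges join the corners in a cycle.
Internal vertices have degree $b-1$, and corners have degree at most $b+1$.

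We say that $y$ \emph{recovers the cliques} if there is a threshold $t$ such that every block lies entirely above or entirely below $t$, and there is at least one block on each side.
This is the error-free sweep cut of~\cite[Section~3.4]{FSB}, with one strengthening: there it is only required that $\min y<t<\max y$, and not that both sides contain a block.
As in~\cite{FSB}, the condition concerns the blocks and not the corners.
Remark~\ref{rem:corners} shows that this convention is necessary.

\subsection{Block Widths and Block Means}

For $y\in\R^n$, define the \emph{block means} and the \emph{total width} by
\[
m_j(y)=\frac1{b-1}\sum_{i\in B_j}y_i,
\qquad
w(y)=\sum_{j=1}^q\Big(\max_{i\in B_j}y_i-\min_{i\in B_j}y_i\Big).
\]

\begin{lemma}\label{lem:sweep}
Let $y\in\R^n$.
\begin{itemize}
\item[(i)] If $|m_j(y)-m_q(y)|>w(y)$ for some $j$, then $y$ recovers the cliques.
\item[(ii)] $w(y)^2\le2q\sum_{i\ \mathrm{internal}}y_i^2$.
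\end{itemize}
\end{lemma}

\begin{proof}
(i) The $q$ intervals $[\min_{B_l}y,\max_{B_l}y]$ have total length $w(y)$, so they miss some $t$ between $m_j(y)$ and $m_q(y)$.
This threshold splits no block, and it separates $B_j$ from $B_q$.

(ii) The width of a block is $y_i-y_l$ for two distinct vertices of that block, so its square is at most $2(y_i^2+y_l^2)$.
Apply the Cauchy--Schwarz inequality to the $q$ widths.
\end{proof}

We rescale the iteration so that widths are conserved. Put
\[
M=(b-1)\Ah,\qquad \rho=\sqrt{(b-2)^2+1}\ \ge\sqrt2 .
\]

\begin{lemma}\label{lem:step}
For every integer $k\ge1$,
\begin{itemize}
\item[(i)] $w(M^ky)=w(y)$ for all $y\in\R^n$;
\item[(ii)] $\norm{M^ku}\ge\rho^k\norm{u}$ for all $u$ in the span of $\ones_{B_1},\dots,\ones_{B_q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma_j=\sqrt{(b-1)/\deg c_j}$.
For $i\in B_j$, the $i$th row of $M$ has entry $1$ at the other vertices of $B_j$, entry $\gamma_j$ at $c_j$, and zeros elsewhere.
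Thus
\[
(My)_i=\Big(\gamma_jy_{c_j}+\sum_{l\in B_j}y_l\Big)-y_i .
\]
On each block, $M$ therefore negates the entries and adds a constant. This proves (i).

Since $M$ is symmetric, the same entries give $M\ones_{B_j}=(b-2)\ones_{B_j}+(b-1)\gamma_j\ones_{\{c_j\}}$.
As $\deg c_j\le b+1\le(b-1)^2$,
\begin{equation}\label{eq:onestep}
\frac{\norm{M\ones_{B_j}}^2}{\norm{\ones_{B_j}}^2}=(b-2)^2+\frac{(b-1)^2}{\deg c_j}\ge\rho^2 .
\end{equation}
The vectors $M\ones_{B_j}$ have disjoint supports, so (ii) holds for $k=1$.
For general $k$, take $\norm u=1$, and let $\alpha_i$ be the coordinates of $u$ in an orthonormal eigenbasis of $M$ with eigenvalues $\lambda_i$.
By Jensen's inequality,
\[
\norm{M^ku}^2=\sum_i\alpha_i^2(\lambda_i^2)^k\ge\Big(\sum_i\alpha_i^2\lambda_i^2\Big)^k=\norm{Mu}^{2k}\ge\rho^{2k}.\qedhere
\]
\end{proof}

\subsection{The Power Method}

\begin{thm}\label{thm:power}
Let $x_0$ be a standard Gaussian vector in $\R^n$, and let $x_{k+1}=\Ah x_k/\norm{x_k}$ be the power method on $\Roc$.
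Put
\[
k^*=\lceil\log_\rho(28n)\rceil=O(1+\log_bq).
\]
With probability at least $1-2^{-q}-(2/e)^{(n-q)/2}>1-\zeta$, every $x_k$ with $k\ge k^*$ recovers the cliques.
\end{thm}

\begin{proof}
Positive factors do not affect recovery, so we may take $x_k=M^kx_0$.
Let $r=2q\sqrt{b-1}$, and let $Z_k\in\R^{q-1}$ have entries $m_j(x_k)-m_q(x_k)$ for $j<q$.
By Lemmas~\ref{lem:sweep}(i) and~\ref{lem:step}(i), the vector $x_k$ recovers the cliques whenever
\[
w(x_0)\le r<\norm{Z_k}_\infty .
\]
We bound the probability that either inequality fails.

\emph{The width is small.}
Let $X$ be the sum of the squares of the $n-q=q(b-1)$ internal entries of $x_0$.
By Lemma~\ref{lem:sweep}(ii), $w(x_0)>r$ implies $X>2(n-q)$.
Since $\mathbb{E}\,e^{X/4}=2^{(n-q)/2}$, Markov's inequality gives
\begin{equation}\label{eq:width}
\Prob[\,w(x_0)>r\,]\le(2/e)^{(n-q)/2}.
\end{equation}

\emph{The means are far apart.}
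For a unit vector $a\in\R^{q-1}$, put
\[
u=\frac1{b-1}\sum_{j<q}a_j(\ones_{B_j}-\ones_{B_q}),
\qquad\text{so that}\qquad \norm u^2\ge\frac1{b-1}.
\]
Then $a^TZ_k=u^TM^kx_0=(M^ku)^Tx_0$.
By Lemma~\ref{lem:step}(ii), this has standard deviation $\norm{M^ku}\ge\sigma_k$, where $\sigma_k=\rho^k/\sqrt{b-1}$.
So $Z_k$ is a Gaussian vector whose covariance matrix has all eigenvalues at least $\sigma_k^2$, and its density is at most $(\sqrt{2\pi}\,\sigma_k)^{-(q-1)}$.
Multiplying by the volume of the cube $[-r,r]^{q-1}$ gives
\[
\Prob[\,\norm{Z_k}_\infty\le r\,]\le(r/\sigma_k)^{q-1}\le(2n\rho^{-k})^{q-1}.
\]
The choice of $k^*$ gives $\sum_{k\ge k^*}2n\rho^{-k}\le\frac1{14}(1-2^{-1/2})^{-1}<\frac14$.
Hence
\begin{equation}\label{eq:means}
\Prob[\,\norm{Z_k}_\infty\le r\text{ for some }k\ge k^*\,]\le\Big(\sum_{k\ge k^*}2n\rho^{-k}\Big)^{q-1}\le4^{-(q-1)}\le2^{-q}.
\end{equation}

Adding~\eqref{eq:width} and~\eqref{eq:means} proves the probability bound, which exceeds $1-\zeta$ because $e^{7/8}>2$.
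Finally, $\rho^4\ge(b-1)^2\ge b$, so $k^*\le1+4\log_b(28bq)=O(1+\log_bq)$.
\end{proof}

For the graph with $b=20$ and $q=30$ studied in~\cite[Section~3.6]{FSB}, the theorem gives $k^*=4$ and failure probability below $10^{-9}$.
The values reported there are $k^*=5$ and about $1.4\cdot10^{-8}$.

\begin{rem}[Variants]
The theorem also holds for sweep cuts of $D^{-1/2}x_k$, because all internal vertices have the same degree.
It holds if the eigenvector $D^{1/2}\ones$ is deflated, because this adds the same constant to all internal entries of $\Ah^kx_0$.
For $b\ge4$ the cycle on the corners can be replaced by any graph: drop the last summand in~\eqref{eq:onestep} and take $\rho=b-2$.
\end{rem}

\begin{rem}[Corners]\label{rem:corners}
Placing each corner on the side of its block turns the cut of Theorem~\ref{thm:power} into a partition by whole cliques.
The sweep of $x_k$ cannot be required to do this by itself.
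Indeed, $\Roc$ is connected and not bipartite, so almost surely $x_k$ converges in direction to $\pm D^{1/2}\ones$.
For large $k$ the corner entries are then all above, or all below, the internal entries.
Every nontrivial sweep cut of such a vector separates some corner from its block.
\end{rem}

\begin{rem}[Error tolerance]
Lemma~\ref{lem:sweep} also yields the tolerance of~\cite[Theorem~10]{FSB}, which we did not need above.
Let $y\perp\ones$ be nonzero, and form $z$ from $y$ by subtracting the mean on each block and setting the corner entries to zero.
If $\norm z\le(1+2qn)^{-1/2}\norm y$, then
\[
w(y)=w(z)\le\sqrt{2q}\,\norm z<n^{-1/2}\norm y\le\max y-\min y .
\]
So some threshold strictly between $\min y$ and $\max y$ splits no block.
\end{rem}

\section{Conclusions}

The fast recovery of the ring of cliques follows from the action of the matrix on a single clique.
The rescaled iteration conserves the width of each block, and after $k$ steps it has stretched every combination of block indicators by at least $\rho^k$.
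A Gaussian density bound turns this stretching into a gap between block means, and any gap larger than the total width contains an error-free threshold.
Exact conservation of the widths uses the fact that the internal vertices of a clique are interchangeable.
It would be interesting to find a substitute for it when the clusters are only close to being cliques.

\begin{thebibliography}{9}

\bibitem{BCNPT}
L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, and L.~Trevisan.
Find your place: simple distributed algorithms for community detection.
arXiv:1511.03927, 2015.

\bibitem{BGK}
C.~Boutsidis, A.~Gittens, and P.~Kambadur.
Spectral clustering via the power method -- provably.
In \emph{ICML}, 2015. arXiv:1311.2854.

\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{FSB}
J.~P. Fairbanks, G.~D. Sanders, and D.~A. Bader.
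Spectral partitioning with blends of eigenvectors.
arXiv:1510.04658, 2015. Journal version in \emph{J. Complex Networks}, 2017.

\bibitem{FB}
S.~Fortunato and M.~Barth\'elemy.
Resolution limit in community detection.
\emph{Proc. Natl. Acad. Sci. USA}, 104:36--41, 2007.

\bibitem{HS}
V.~E. Henson and G.~Sanders.
Locally supported eigenvectors of matrices associated with connected and unweighted power-law graphs.
\emph{Electron. Trans. Numer. Anal.}, 39, 2012.

\bibitem{Mac}
P.~Macgregor.
Fast and simple spectral clustering in theory and practice.
arXiv:2310.10939, 2023.

\bibitem{OT}
S.~Oveis Gharan and L.~Trevisan.
Approximating the expansion profile and almost optimal local graph clustering.
In \emph{FOCS}, 2012. arXiv:1204.2021.

\end{thebibliography}

\end{document}
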